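\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{tm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Two-Person Bargaining when Types are Correlated and There is No Budget Breaker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-person bargaining with private values, a continuum of correlated types, unlimited transfers and no third party to absorb payments. In any incentive compatible mechanism, two opposing types must together obtain at least the surplus that results when each reports according to the other's belief. We prove a converse. Under a mild nondegeneracy condition, and for priors that are generic in total variation, this inequality, interim individual rationality and ex-ante accounting characterize the closure of the set of feasible outcomes. We also determine when the Myerson--Satterthwaite theorem survives small correlation. For smooth positive marginals, it survives if the average gain per efficient trade is below the Walrasian surplus per pair. If the average gain is above that level, as it is whenever the marginals are identical, exactly efficient trade is possible on open sets of smooth priors arbitrarily close to independence.
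\end{abstract}

\section{Introduction}

This paper asks what two privately informed players can achieve when their types are correlated and whatever one pays goes to the other. Correlation makes it possible to screen a player by letting her bet on her partner's report. When a third party takes the other side of the bets, information rents can typically be removed, exactly or approximately (Cr\'emer and McLean, 1988; McAfee and Reny, 1992). With finitely many types and at least three players, the players can generically do this for each other, so that efficient decisions can be combined with any division of the surplus (Kosenok and Severinov, 2008; see also Matsushima, 2007). In a bargaining problem, however, the player who pays for a bet is also the one whose report settles it.

For an example, let a buyer's value and a seller's cost be independent and uniform on $[0,1]$. Efficient trade is then impossible (Myerson and Satterthwaite, 1983). We show that the density can be changed, by an amount that is arbitrarily small in $C^\infty$ and that keeps both marginals uniform, so that exactly efficient trade becomes incentive compatible, individually rational and \textit{ex-post} budget balanced. For some other marginals, no small change of the prior even brings efficiency close. The two cases are separated by a comparison of two numbers: the expected gain from trade conditional on trade being efficient, and the surplus per pair in a competitive market with the same distributions of values and costs. In the example, these numbers are $1/3$ and $1/4$.

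Our starting point is van Damme and Lang (2024). They show that, if only the disagreement payoffs are private, agreement is known to be efficient, the Pareto frontier is linear and the prior has full support, an efficient mechanism gives all types of a player the same utility. Their proof views the mechanism as a zero-sum game and uses the observation of Forges (1990) that the beliefs in a correlated equilibrium of such a game are optimal strategies. Kattwinkel, Niemeyer, Preusser and Winter (2022) use the same idea for two agents with opposed interests.

The \textit{payments} form a zero-sum game in every two-person problem, and this yields a general restriction. Take a type $s$ of player 1 and a type $t$ of player 2. Let $s$ draw her report from the belief of $t$, and let $t$ draw his from the belief of $s$. These two unilateral deviations produce the same distribution of reports, so the payments cancel when their payoffs are added. Hence the two types together must get at least the value to them of the resulting decision. We call an outcome \textit{stable} if it meets this condition, is individually rational and distributes exactly the expected surplus.

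The necessity of stability is elementary. Our main result, Theorem 1, is that generically there is no other restriction. Under a nondegeneracy condition on utilities, for a residual set of priors in the total variation topology, the stable outcomes are precisely the limits of outcomes of exactly incentive compatible, individually rational and budget balanced mechanisms. This is a two-person counterpart of the Cr\'emer--McLean theorem. The incentive constraints do not disappear, but reduce to the no-blocking constraints of an assignment market in the sense of Shapley and Shubik (1971). Theorem 2 gives a sharper conclusion near smooth independent priors. There, for smooth utilities and a regular decision rule that satisfies the criterion strictly, a $C^\infty$-small perturbation suffices and the rule is implemented exactly.

That two players are special has long been known. D'Aspremont, Cr\'emer and G\'erard-Varet (1990) exhibit open sets of two-person beliefs for which no efficient balanced mechanism exists, and Gresik (1991) studies bilateral trade with dependent beliefs. As van Damme and Lang point out, the two conditions of Kosenok and Severinov cannot hold together when there are two players. We know of no earlier characterization of what remains generically feasible. Our notion of genericity is in the spirit of Chen and Xiong (2013), who study approximate surplus extraction without budget balance. Stability also resembles the intersection conditions in two-person Nash implementation (Moore and Repullo, 1990; Dutta and Sen, 1991).

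Section 2 presents the model. Section 3 treats generic priors and Section 4 nearly independent ones. Section 5 applies the results to bilateral trade, outside options and surplus extraction, and Section 6 concludes. The remaining proofs are in the Appendix.

\section{The model}

Two players choose from a finite set $A$ that contains a disagreement outcome $a_0$. Player 1 has a type $s\in[0,1]$ and player 2 a type $t\in[0,1]$. Their utilities are $u_1(a,s)$ and $u_2(a,t)$ plus money received. The functions $u_i$ are continuous in the type and are extended linearly to lotteries. They are measured net of the disagreement payoff, so $u_i(a_0,\cdot)=0$; privately known outside options are a special case. Fix $B\geq\max|u_1|+\max|u_2|$.

A \textit{prior} is a probability density $f$ on $[0,1]^2$ that is positive almost everywhere. We write $f_1,f_2$ for its marginals, $f(t|s)$ and $f(s|t)$ for the beliefs, and $E$ for expectation under $f$. The set of priors carries the total variation, or $L^1$, distance $\|f-g\|$. It is a $G_\delta$ subset of the complete space of all densities, and hence a Baire space. A property holds for \textit{generic} priors if it holds on a countable intersection of open dense sets. By the triangle inequality,
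\begin{equation}\label{belief}
\int f_1(s)\,\|f(\cdot|s)-g(\cdot|s)\|\,ds\leq 2\|f-g\|,
\end{equation}
and similarly for player 2.

Theorem 1 uses the following nondegeneracy condition, in which the roles of the players may of course be exchanged.

\medskip\noindent\textbf{(N)} There are $a\in A$ and a price $q$ such that $u_1(a,\cdot)$ takes values both above and below $q$, and $u_2(a,t)+q>0$ for some $t$.

\subsection{Mechanisms and stable outcomes}

By the revelation principle, it suffices to consider direct mechanisms. A \textit{mechanism} consists of a measurable decision rule $x:[0,1]^2\to\Delta(A)$ and a bounded measurable payment $p:[0,1]^2\to\R$ from player 1 to player 2.\footnote{No common bound is imposed on payments. Our necessity results only need $p$ to be integrable under $f$ and under $f_1f_2$.} Ex-post budget balance is thus built in. The interim payoffs from reporting $s'$ and $t'$ are
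\begin{align*}
\pi_1(s,s')&=\int [u_1(x(s',t),s)-p(s',t)]f(t|s)\,dt,\\
\pi_2(t,t')&=\int [u_2(x(s,t'),t)+p(s,t')]f(s|t)\,ds.
\end{align*}
Put $U_1(s)=\pi_1(s,s)$, $U_2(t)=\pi_2(t,t)$ and $U=(U_1,U_2)$. An \textit{outcome} is any pair of a decision rule and integrable interim utilities. Outcomes $(x^n,U^n)$ converge to $(x,U)$ if $\iint|x^n-x|\to0$ and $E|U_i^n-U_i|\to0$ for $i=1,2$.

\begin{df}
A mechanism, and its outcome, is feasible if for almost every type truthtelling is optimal and yields a nonnegative payoff. A decision rule is implementable if it is part of a feasible mechanism. It is virtually implementable if it is an $L^1$ limit of implementable rules.
\end{df}

The expected gains from $x$ are $G(f,x)=E[u_1(x(s,t),s)+u_2(x(s,t),t)]$. Define the \textit{cross-play} lottery and surplus by
\[
x^\times(s,t)=\iint x(s',t')f(s'|t)f(t'|s)\,ds'dt',
\]
\[
C(s,t)=u_1(x^\times(s,t),s)+u_2(x^\times(s,t),t).
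\]

\begin{df}
$U$ covers $x$ at $f$ if, almost everywhere, $U_1\geq0$, $U_2\geq 0$ and
\[
U_1(s)+U_2(t)\geq C(s,t).
\]
The outcome $(x,U)$ is stable if, in addition, $EU_1+EU_2=G(f,x)$. The market value $M(f,x)$ is the infimum of $EU_1+EU_2$ over all covers.
\end{df}

The program defining $M$ is the dual of an assignment problem, in which populations $f_1$ and $f_2$ are matched, a pair produces $C(s,t)$, and the unmatched get zero.

\begin{prop}
For every prior $f$:

(1) Every feasible outcome, and every limit of feasible outcomes, is stable.

(2) A rule $x$ is part of a stable outcome if and only if $G(f,x)\geq M(f,x)$. Every virtually implementable rule satisfies this inequality.

(3) Replacing $f$ by $g$ changes $G(f,x)-M(f,x)$ by at most $7B\|f-g\|$.
\end{prop}

\begin{proof}[Proof of (1)]
In any mechanism the payments cancel in the sum
\begin{equation}\label{cross}
\int\pi_1(s,s')f(s'|t)\,ds'+\int\pi_2(t,t')f(t'|s)\,dt'=C(s,t).
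\end{equation}
Feasibility bounds the left side by $U_1(s)+U_2(t)$. The payments also cancel in $EU_1+EU_2$, which therefore equals $G(f,x)$. If $x^n\to x$ in $L^1$, the expected gains converge and the cross-play surpluses converge almost everywhere, by dominated convergence. Passing to a subsequence along which $U^n$ converges almost everywhere shows that limits are stable.
\end{proof}

Parts (2) and (3) are proved in the Appendix.

\section{The generic case}

Our main result is the converse of Proposition 1. A single generic set of priors serves for all decision rules and all utility profiles.

\begin{tm}
Assume (N). For generic priors $f$, an outcome is a limit of feasible outcomes if and only if it is stable. In particular, for these priors, a rule $x$ is virtually implementable if and only if $G(f,x)\geq M(f,x)$.
\end{tm}

The idea is as follows. A system of bets gives type $s$, when she reports $s'$, an expected payoff of the form $z(s)\cdot y(s')$, where $z$ describes her belief and $y$ her stakes. Its effect on the player who pays for it is governed by the matrix $E[zy^\top]$. Ex-ante accounting restricts only the trace of this matrix, whereas the other player's incentives depend on all its entries. The first lemma shows that a menu of voluntarily chosen bets can generate approximately \textit{any} matrix with positive trace. We then give such a menu to a few rare types, who play for high stakes.

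\begin{lem}
Let $D$ be a real $k\times k$ matrix with $\tr D>0$, and put $z^0=y^0=0$ and $c^0=0$. There are $z^j,y^j\in\R^k$ and $c^j>0$, $j=1,\dots,k$, such that $\sum_j z^j(y^j)^\top$ is as close to $D$ as we wish and
\begin{equation}\label{menu}
z^j\cdot y^j-c^j>z^j\cdot y^l-c^l\qquad\text{for all distinct } j,l\in\{0,\dots,k\}.
\end{equation}
\end{lem}

\begin{proof}
After a small perturbation, $D$ has distinct complex eigenvalues. Let $\tau=\tr D/k>0$. Then $D-\tau\Id$ is similar over $\R$ to its companion matrix. That matrix has ones just below the diagonal, and all its other nonzero entries are in the last column. Its trace is zero, so its whole diagonal is zero.

Multiplying entry $(j,l)$ by $(-L)^{j-l}$ is another similarity. It turns the ones into $-L$ and makes the entries above the diagonal $O(1/L)$. For large $L$ we thus have $D=ZKZ^{-1}$, where $K$ has diagonal entries $\tau$ and off-diagonal entries smaller than $\tau$.

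Let the $z^j$ be the columns of $Z$ and the $(y^j)^\top$ the rows of $KZ^{-1}$. Then $\sum_jz^j(y^j)^\top=D$ and $z^j\cdot y^l=K_{lj}$. Taking $c^j=\tau/2$ gives \eqref{menu}.
\end{proof}

We first use the lemma with finitely many types, where the definitions of Section 2 apply with sums in place of integrals. An \textit{enlargement} of finite type sets $S,T$ consists of a finite set $S'\supset S$ and a set $T'=T\times\{-1,1\}^k$. The new types of player 1 have the utility of a fixed $s_0\in S$, and the decision rule treats them as $s_0$. Likewise, $(t,\omega)$ has the utility of $t$ and is treated as $t$.

\begin{lem}
Let $|S|=|T|=n$, and let the prior $F$ be an invertible matrix with positive entries. Suppose that $U$ covers $x$ and that $EU_1+EU_2+2\delta<G(F,x)$ for some $\delta>0$. Then there are an enlargement, a positive prior $F'$ on it and payments $p'$ with the following properties.

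(a) $F'$ is as close as we wish in total variation to the distribution $2^{-k}F(s,t)$ on $S\times T'$.

(b) Truthtelling yields at least $\delta/2$ to every type, at least $U_1(s)+\delta/2$ to $s\in S$, and at least $U_2(t)+\delta/2$ to $(t,\omega)$.

(c) Every misreport causes a strict loss. The loss is at least $\delta/2$ unless only $\omega$ is misreported.
\end{lem}

\begin{proof}
\textit{Step 1: Incentives for player 2.} Since $F$ is invertible, we can, as in Cr\'emer and McLean (1988), choose payments $p$ on $S\times T$ for which $\pi_2(t,t')=U_2(t)+\delta\one\{t'=t\}$. Let $\pi_1$ be the resulting payoffs of player 1. By \eqref{cross},
\begin{equation}\label{gap}
U_1(s)-\sum_{s'}\pi_1(s,s')F(s'|t)=U_1(s)+U_2(t)-C(s,t)+\delta F(t|s)>0 .
\end{equation}

\textit{Step 2: Target payoffs for player 1.} Let $S^+=S\cup(T\times\{1,2\})$. For small $\mu>0$, put $Q_{tj}=(1-\mu)\one\{t=j\}+\mu/n$ for $t,j\in T$, and
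\[
F^+(s,t)=(1-\mu)F(s,t)\quad(s\in S),\qquad F^+((j,l),t)=\tfrac{\mu}{2}F_2(t)Q_{tj}.
\]
This prior is positive and has marginal $F_2$ on $T$. Set $p=0$ after the new reports. The payoffs $\pi_1$, now defined on $S^+\times S^+$, are unchanged on $S\times S$ and are bounded in absolute value uniformly in $\mu$. On the new types, let $U_1$ equal this bound plus one. Define
\[
d_s(t)=U_1(s)+\delta F^+(s|t)-\sum_{s'\in S^+}\pi_1(s,s')F^+(s'|t).
\]
As $\mu\to0$, these numbers stay in a compact subset of $(0,\infty)$. For $s\in S$ this follows from \eqref{gap}, and for the new types from the choice of $U_1$. Since $Q\to\Id$, the vectors $\varphi_s=Q^{-1}d_s$ are positive for small $\mu$.

For each $s\in S^+$ choose $l(s)\in\{1,2\}$ with $s\notin T\times\{l(s)\}$, and set
\[
\pi^*(s,s')=U_1(s)+\delta\one\{s'=s\}-\frac2\mu\sum_{j\in T}\varphi_s(j)\one\{s'=(j,l(s))\}.
\]
Under $\pi^*$, truthtelling yields $U_1(s)+\delta$ and any lie yields at most $U_1(s)$. Write $\pi^*(s,s')-\pi_1(s,s')=z(s)\cdot y(s')$, where $k=|S^+|$ and $z(s)$ is the unit vector of $\R^k$ indexed by $s$. The equations $Q\varphi_s=d_s$ say that
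\begin{equation}\label{fair}
\sum_{s'}F^+(s',t)y(s')=0\qquad\text{for all }t.
\end{equation}
Let $\Gamma=\sum_sF_1^+(s)z(s)y(s)^\top$. As $\mu\to0$,
\[
\tr\Gamma\to (EU_1+\delta)-(G(F,x)-EU_2-\delta)<0.
\]
Fix $\mu$ so small that $\tr\Gamma<0$ and that player 2's payoffs $\pi_2^+$ under $F^+$ are within $\delta/8$ of $\pi_2$.

\textit{Step 3: Rare types with high stakes.} Choose $\kappa>0$ such that $D=-\Gamma-\kappa\Id$ has positive trace. Apply Lemma 1 so accurately that each entry of
\[
K=-\Gamma-\sum_jz^j(y^j)^\top
\]
is within $\kappa/(2k)$ of the corresponding entry of $\kappa\Id$. Add types $e_1,\dots,e_k$ of player 1, each with probability $\theta$ and belief $F_2$, and multiply $F^+$ by $1-k\theta$. This gives a positive prior $F^\theta$ on $S'\times T$. Put
\[
z(e_j)=\theta^{-1/2}z^j,\quad y(e_j)=\theta^{-1/2}y^j,\quad p(e_j,\cdot)=c^j/\theta,\quad \hat y=y-\theta^{1/2}\sum_jy^j .
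\]
By \eqref{fair}, $\sum_sF^\theta(s,t)\hat y(s)=0$ for all $t$. Moreover, $\Gamma^\theta=\sum_sF_1^\theta(s)z(s)\hat y(s)^\top$ tends to $-K$ as $\theta\to0$. Finally, define
\begin{align*}
F'(s,(t,\omega))&=2^{-k}\big[F^\theta(s,t)+\varepsilon F_1^\theta(s)F_2(t)\,z(s)\cdot\omega\big],\\
p'(s,(t,\omega))&=p(s,t)-\hat y(s)\cdot\omega/\varepsilon .
\end{align*}
If $\mu$, then $\theta$, and then $\varepsilon$ are taken small, $F'$ is a positive prior that satisfies (a).

\textit{Step 4: Verification.} Under $F'$, the pair $(s,t)$ has distribution $F^\theta$, and $E[\omega|s]=\varepsilon z(s)$. The bet on $\omega$ therefore adds $z(s)\cdot\hat y(s')$ to player 1's payoff. For $s,s'\in S^+$ her total payoff is $\pi^*(s,s')+O(\theta^{1/2})$. Give the index $j$ to $e_j$ and the index $0$ to all of $S^+$. A type with index $j$ who makes a report with index $l$ gets
\[
\theta^{-1}(z^j\cdot y^l-c^l)+O(\theta^{-1/2}).
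\]
By \eqref{menu}, (b) and (c) hold for player 1 when $\theta$ is small.

Type $(t,\omega)$ has probability $2^{-k}F_2(t)(1+O(\varepsilon))$. Because $\sum_sF^\theta(s,t)\hat y(s)=0$, his expected payment on the bet after reporting $\omega'$ is $\omega^\top\Gamma^\theta\omega'/(1+O(\varepsilon))$. As $\varepsilon\to0$ and then $\theta\to0$, his payoff from the report $(t',\omega')$ thus tends to
\[
\pi_2^+(t,t')+\sum_jc^j+\omega^\top K\omega'.
\]
Each coordinate of $K^\top\omega$ is nonzero and has the sign of the corresponding coordinate of $\omega$. So the last term has a unique and positive maximum at $\omega'=\omega$. The first term is at least $U_2(t)+7\delta/8$ if $t'=t$, and at most $U_2(t)+\delta/8$ otherwise. This proves (b) and (c) for player 2.
\end{proof}

The incentives in Lemma 2 are strict, and this makes the construction robust to further changes of the prior. To compare outcomes across priors, define the \textit{shortfall} of $o'=(x',U')$ from $o=(x,U)$ by
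\[
\sigma(o,o')=\iint|x-x'|+\sum_{i=1,2}\int_0^1\min\{1,(U_i-U_i')^+\}.
\]
It satisfies the triangle inequality. The following is proved in the Appendix.

\begin{prop}
Assume (N). Let $o$ be stable at $f$ and let $\eta>0$. There is a nonempty open set of priors within distance $\eta$ of $f$, each of which admits a feasible outcome $o'$ with $\sigma(o,o')<\eta$.
\end{prop}

\begin{proof}[Proof of Theorem 1]
The metric $\sigma(o,o')+\sigma(o',o)$ induces convergence in measure on the space of all measurable pairs $(x,U)$. This space is separable; let $\{o_m\}$ be dense in it. Let $O_{m,n}$ be the interior of the set of priors that admit a feasible $o'$ with $\sigma(o_m,o')<2/n$. The boundary of an open set is closed and nowhere dense, so a generic $f$ lies on the boundary of no $O_{m,n}$. Fix such an $f$, and let $o=(x,U)$ be stable at $f$.

Given $n$, choose $o_m$ within $1/n$ of $o$. By Proposition 2, $f$ is in the closure of $O_{m,n}$, and hence in $O_{m,n}$. Thus $f$ itself admits a feasible outcome $(x^n,U^n)$ whose shortfall from $o$ is less than $3/n$. It follows that $x^n\to x$ in $L^1$. Since $0\leq(U_i-U_i^n)^+\leq U_i$, dominated convergence gives $E(U_i-U_i^n)^+\to0$. Also
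\[
EU_1^n+EU_2^n=G(f,x^n)\to G(f,x)=EU_1+EU_2 .
\]
Hence $E|U_i^n-U_i|\to0$ for both players. The remaining claims follow from Proposition 1.
\end{proof}

\noindent\textbf{Remark 1: Genericity cannot be dropped.} In the example of the Introduction, the efficient rule has $G=1/6$ and, by Observation 1 below, $M=1/8$. Yet no feasible mechanism yields gains above $9/64$ (Myerson and Satterthwaite, 1983).

\medskip\noindent\textbf{Remark 2: Robust impossibility.} Under (N), the results classify impossibility theorems at \textit{every} prior $f$. If $G(f,x)<M(f,x)$, then $x$ is not virtually implementable anywhere in a neighborhood of $f$. If $G(f,x)>M(f,x)$, it is virtually implementable at generic priors in a neighborhood of $f$. Both statements use Proposition 1(3).

\section{The nearly independent case}

Theorem 1 approximates the decision rule, and its proof introduces rare types with extreme beliefs. Near a smooth independent prior we can do without both. Let $\bar x=Ex$ be the average lottery, and write $\bar u_i=u_i(\bar x,\cdot)$.

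\begin{obs}
If $f$ is independent, $U$ covers $x$ if and only if, for some price $q$, $U_1\geq(\bar u_1-q)^+$ and $U_2\geq(\bar u_2+q)^+$ almost everywhere. Hence
\[
M(f,x)=\min_q\big\{E(\bar u_1-q)^++E(\bar u_2+q)^+\big\}.
\]
\end{obs}

Indeed, $C(s,t)=\bar u_1(s)+\bar u_2(t)$, so the pairwise inequalities say that the essential infima of $U_1-\bar u_1$ and $U_2-\bar u_2$ have a nonnegative sum. In words, there is a single contract, the average lottery at a fixed price, that no type prefers to the mechanism. For independent types, the necessity of this condition is essentially the insight of Segal and Whinston (2011) that the expected allocation is a status quo that ensures participation.

Call $x$ \textit{regular} if $s\mapsto x(s,\cdot)$ and $t\mapsto x(\cdot,t)$ are Lipschitz maps into $L^1$. This allows discontinuous rules such as $\one\{s-t>\tau\}$. ``Smooth'' means $C^\infty$.

\begin{tm}
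Let $f=f_1f_2$ be an independent prior.

(1) If $G(f,x)<M(f,x)$, then $x$ is not virtually implementable at any prior in some total variation neighborhood of $f$.

(2) Let the utilities be smooth, the marginals smooth and strictly positive on $[0,1]$, and $x$ regular. If $G(f,x)>M(f,x)$, then every $C^\infty$ neighborhood of $f$ contains a smooth, strictly positive prior $f'$ with marginals $f_1,f_2$ such that $x$ is implementable at $f'$ and at all $C^1$ priors sufficiently $C^1$-close to $f'$.
\end{tm}

Part (1) follows from Proposition 1. Part (2) is proved in the Appendix. There, each player is first given the bets that she needs, with matrices $\Gamma_1$ and $\Gamma_2$. One balanced payment delivers both systems of bets if $\Gamma_2$ is invertible and $\Gamma_1=-\Gamma_2^\top$. The inequality $G>M$ lets us arrange that $\tr(\Gamma_1+\Gamma_2)<0$, and Lemma 1 then supplies the missing matrix on a short interval of types.

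\section{Applications to Bargaining Theory}

We give three applications. In each, $A=\{a_0,a\}$, the rule $x$ is identified with the probability of agreement, and (N) holds.

\subsection{Bilateral trade}

Let player 1 be a buyer and player 2 a seller, so that $u_1(a,s)=s$ and $u_2(a,t)=-t$. Let $f$ be independent, with marginal distribution functions $H_1,H_2$. The Walrasian surplus per pair is
\[
W=\min_q\{E(s-q)^++E(q-t)^+\}=\int_0^1\min\{1-H_1,H_2\}.
\]
By Observation 1, $M(f,x)=\bar xW$. The criterion $G\geq M$ thus says that \textit{the average gain per trade is at least $W$}. Let $SB(g)$ be the supremum of the expected gains over the mechanisms that are feasible at $g$.

\begin{tm}
In bilateral trade, let $f$ be independent, with smooth and strictly positive marginal densities.

(1) If $E[s-t\,|\,s>t]>W$, exactly efficient trade is implementable on $C^1$-open sets of priors that meet every $C^\infty$ neighborhood of $f$. This case always obtains when $f_1=f_2$.

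(2) If $E[s-t\,|\,s>t]<W$, the efficiency loss of feasible mechanisms is bounded away from zero on a total variation neighborhood of $f$.

(3) Let $\tau$ be the smallest nonnegative number with $E[s-t\,|\,s-t>\tau]\geq W$. Then
\[
\limsup_{g\to f}SB(g)=E\big[(s-t)\one\{s-t>\tau\}\big],
\]
whether $g\to f$ in total variation or in $C^\infty$.
\end{tm}

\begin{proof}
The first claim in (1) is Theorem 2(2). If $H_1=H_2=H$, then $\Pr(s>t)=1/2$, and so
\[
E[s-t\,|\,s>t]=2\int H(1-H)>\int\min\{H,1-H\}=W.
\]

For (3), write $x_r=\one\{s-t>r\}$. The conditional mean $E[s-t\,|\,s-t>r]$ is continuous, strictly increasing and larger than $r$ on $[0,1)$. Since $0<W<1$, $\tau$ exists and $\tau<W$. For $r\in(\tau,1)$ we have $G(f,x_r)>M(f,x_r)$. Applying Theorem 2(2) and letting $r\downarrow\tau$ gives the lower bound.

The upper bound is trivial if $\tau=0$. Otherwise $E[(s-t-W)x_\tau]=0$. By Proposition 1, a rule $x$ that is implementable at $g$ satisfies $E[(s-t-W)x]\geq-7B\|f-g\|$, where $E$ still refers to $f$. Multiply the identity
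\[
s-t=\frac{W}{W-\tau}(s-t-\tau)-\frac{\tau}{W-\tau}(s-t-W)
\]
by $x$ and take expectations. The first term is maximized by $x_\tau$, so $G(g,x)\leq G(f,x_\tau)+O(\|f-g\|)$, uniformly in $x$. This proves (3). In case (2) we have $\tau>0$, so (2) follows.
\end{proof}

Case (2) does occur. For $H_1(s)=s^4$ and $H_2(t)=1-(1-t)^4$ we have $\Pr(s>t)=69/70$ and $E(s-t)^+=379/630$. The average gain is $379/621$, which is less than $W=49/80$. Mixing in a little of the uniform distribution makes both densities strictly positive and preserves the inequality.

\subsection{Outside options}

Let agreement create a pie of size 2, and let the types be the disagreement payoffs: $u_1(a,s)=1-s$ and $u_2(a,t)=1-t$. This is a continuum version of the surplus division problem of van Damme and Lang (2024). Let $Y_1=U_1+s$ and $Y_2=U_2+t$ be the gross payoffs, and let $d=1-x$. Write $\bar d=\iint d\,f_1f_2$ for the probability of disagreement when the reports are drawn independently from the marginals.

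\begin{cor}
(1) At every prior, a feasible outcome satisfies $E|Y_i-EY_i|\leq4\bar d$.

(2) At an independent prior, an outcome with $U_1,U_2\geq0$ is stable if and only if
\[
Y_1(s)=c_1+\bar ds+\rho_1(s),\qquad Y_2(t)=c_2+\bar dt+\rho_2(t),
\]
where $c_1+c_2=2(1-\bar d)$, $\rho_1,\rho_2\geq0$ and $E\rho_1+E\rho_2=\operatorname{Cov}(d,s+t)$.
\end{cor}

\begin{proof}
Take expectations under $f_1f_2$, and let $Z=Y_1(s)+Y_2(t)-2$. Stability gives $EZ\leq0$ and $Z\geq-2(1-x^\times)$, while $1-x^\times$ has mean $\bar d$. Hence $E|Z-EZ|=2E(Z-EZ)^-\leq2EZ^-\leq4\bar d$, and Jensen's inequality gives (1). Part (2) restates Observation 1 and the accounting identity.
\end{proof}

With $d=0$, part (1) is the type-independence theorem of van Damme and Lang, for a continuum of types; compare Kattwinkel et al.\ (2022). Part (2) describes what stability permits once disagreement is allowed. Beyond the payoffs of a constant contract, an amount equal to the covariance between disagreement and the sum of the outside options can be allocated freely among the types, subject only to participation.

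\subsection{Surplus extraction}

Van Damme and Lang ask what a player with all the bargaining power can achieve against a single partner. Under (N) and for generic priors, Theorem 1 answers the question in ex-ante terms: the supremum of her feasible payoffs is the supremum of $EU_1$ over stable outcomes. In bilateral trade, this generically leaves a rent to the partner.

\begin{cor}
In bilateral trade, for generic priors, the supremum of either player's feasible ex-ante payoffs is strictly below $E(s-t)^+$.
\end{cor}

\begin{proof}
For $m\geq2$, consider the priors under which a positive measure of sellers with $t<1/m$ assign probability above $1-1/m$ to $\{s>1-1/m\}$. This set is open by \eqref{belief}. It is dense, because a prior can be changed on a thin strip. Let $f$ belong to all these sets. For the efficient rule we then have $\operatorname{ess\,sup}_tC(s,t)\geq s$ for almost all $s$.

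Suppose that feasible outcomes satisfy $EU_1^n\to E(s-t)^+$. Then $x^n$ converges to the efficient rule and, along a subsequence, $U_2^n\to0$ almost everywhere. Stability gives $\liminf U_1^n(s)\geq s$. By Fatou's lemma, $E(s-t)^+\geq Es$, which is false. The seller's case is symmetric.
\end{proof}

\section{Conclusion}

When two players pay only each other, each can imitate the behavior that the other expects of her. We showed that, under (N) and for generic priors, this is the only incentive constraint that matters for approximate implementation. In bilateral trade, it identifies the part of the Myerson--Satterthwaite inefficiency that survives small correlation.

The positive results share the limitations of the Cr\'emer--McLean approach. They use large bets, risk neutrality, interim participation constraints and detailed knowledge of the prior, and they concern one equilibrium of the mechanism. The necessary conditions are, by contrast, continuous in the prior. We have not determined which further constraints are robust in the $C^\infty$ topology at priors far from independence, nor whether Theorem 2(2) extends to the boundary $G=M$.

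\newpage
\begin{center}{\large\textbf{Appendix: Remaining proofs}}\end{center}

\begin{proof}[Proof of Proposition 1(2) and (3)]
(2) Since $|C|\leq B$, truncating a cover at any level of at least $B$ leaves a cover. The covers with values in $[0,B]$ form a nonempty weakly compact subset of $L^2\times L^2$, so the infimum $M$ is attained. If $G\geq M$, adding a constant to an optimal cover gives a stable outcome. The converse is clear. If implementable rules $x^n$ converge to $x$, a weak limit point of their optimal covers with values in $[0,B]$ covers $x$. Its expected total is at most $\lim G(f,x^n)=G(f,x)$.

(3) Put $e_1(s)=B\|f(\cdot|s)-g(\cdot|s)\|$, and define $e_2(t)$ likewise. The cross-play surpluses at $f$ and $g$ differ by at most $e_1(s)+e_2(t)$. Therefore
\begin{equation}\label{move}
U\text{ covers }x\text{ at }f\quad\Longrightarrow\quad (U_1+e_1,U_2+e_2)\text{ covers }x\text{ at }g.
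\end{equation}
By \eqref{belief}, each $e_i$ has mean at most $2B\|f-g\|$ under $g$. Starting from an optimal cover with values in $[0,B]$, we obtain $M(g,x)\leq M(f,x)+6B\|f-g\|$. The same holds with $f$ and $g$ exchanged, and $G$ changes by at most $B\|f-g\|$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Call $G-EU_1-EU_2$ the \textit{slack} of a cover.

\textit{Step 1: Some cover has positive slack.} Take $a$ and $q$ from (N). Let $x^0$ choose $a$ if $u_1(a,s)>q$ and $u_2(a,t)>-q$, and $a_0$ otherwise. Let $P(t)\in(0,1)$ be the probability of the first event given $t$, and $P'(s)>0$ that of the second given $s$. The utilities
\[
U_1^0=P'(s)(u_1(a,s)-q)^+,\qquad U_2^0=P(t)(u_2(a,t)+q)^+
\]
have expected total $G(f,x^0)$. Also $EU_1^0>0$ and $U_1^0\leq2B$. The cross-play surplus of $x^0$ is
\[
P(t)P'(s)\big(u_1(a,s)+u_2(a,t)\big)\leq P(t)U_1^0(s)+U_2^0(t).
\]
So for $\xi\in(0,1)$ the pair $\big((1-\xi)U_1^0,\ U_2^0+2B(P-1+\xi)^+\big)$ covers $x^0$. Its slack is at least $\xi[EU_1^0-2B\Pr(P>1-\xi)]$, which is positive for small $\xi$.

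\textit{Step 2: Reduction to a finite problem.} We modify $f$ and $o=(x,U)$ several times. Each modification moves the prior, and causes a shortfall, as little as we wish.

First mix $o$ with a small weight of the pair from Step 1. Since $C$ and $G$ are linear in the rule, this gives a cover with positive slack. Truncate it at a high level. Next replace $f$ by a nearby strictly positive density that is constant on the cells of a square grid, and adjust the cover by \eqref{move}. The cover is bounded, so the slack stays positive; call it $3\delta$.

Now refine the grid to $n\times n$ equal cells, and replace $x$, $U_i$ and $u_i(a,\cdot)$, for each $a$, by their averages over cells. The cross-play lottery is constant on cells and is unaffected by averaging $x$. Averaging the covering inequalities therefore gives a cover in the resulting finite problem. For a fine enough grid its slack exceeds $2\delta$, and each $u_i(a,\cdot)$ is within $\delta/8$ of its cell average. Finally, perturb the finite prior to an invertible positive matrix $F$, again using \eqref{move} and keeping the slack above $2\delta$. From now on, $(x,U)$ denotes the resulting step functions.

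\textit{Step 3: A game with strict incentives.} Apply Lemma 2. Represent each $s\in S$ by its grid interval, after cutting from the interval of $s_0$ a very short subinterval for each new type. Represent the types $(t,\omega)$ by $2^k$ equal subintervals of the interval of $t$. Spreading $F'$ uniformly on the resulting rectangles gives a density $f'$ that is as close as we wish to $f$, and is bounded above and away from zero.

Consider the game in which each player names one of her intervals or quits. If someone quits, $a_0$ is chosen and nothing is paid. Otherwise $x$ and $p'$ apply. Using the true utilities instead of their cell averages changes each payoff by at most $\delta/8$. It does not change the loss from misreporting only $\omega$, since such a report leaves the decision unchanged. Hence, under $f'$, naming one's own interval is the best reply to truthtelling, by a margin that is positive uniformly over types. Outside the short intervals, it yields at least $U_i+\delta/4$.

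\textit{Step 4: Nearby priors.} Given $\nu>0$ and a prior $g$, call a type \textit{normal} if its beliefs under $g$ and $f'$ are within $\nu$ of each other. By \eqref{belief} and the bounds on $f'$, the other types have Lebesgue measure $O(\|g-f'\|/\nu)$. They also have probability of this order under every $f'$-belief. So if $g$ is close enough to $f'$, each normal type assigns probability at most $2\nu$ to an opponent who is not normal. The game has bounded payoffs. We can therefore fix $\nu$ so small that, whenever all normal opponents are truthful, truthtelling is a best reply for each normal type and yields at least $U_i$ outside the short intervals.

By Milgrom and Weber (1985), a Bayesian game with types in $[0,1]$, finite action sets, bounded measurable payoffs and a prior that is absolutely continuous with respect to the product of its marginals has an equilibrium in behavioral strategies. Apply this under $g$ to the game in which the payoff of each normal type is replaced by the indicator of truthtelling. By the previous paragraph, the equilibrium is also an equilibrium of the original game. The associated direct mechanism is feasible, since quitting guarantees zero. It agrees with $x$ on pairs of normal types, and it gives at least $U_i$ to normal types outside the short intervals. Its shortfall is thus as small as we wish, for all $g$ in a small ball around $f'$.
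\end{proof}

\begin{proof}[Proof of Theorem 2(2)]
Passing to quantiles is a smooth change of variables that preserves the hypotheses and the conclusion. We may therefore assume $f\equiv1$. In statements that apply to both players, $s$ and $s'$ denote a type and a report of either.

\textit{Step 1: Losses from misreporting.} Consider continuous functions $\pi(s,s')$ whose derivative $\partial\pi$ in the first argument is continuous, and for which $\|\pi\|_*=\sup_r\operatorname{Lip}(\partial\pi(r,\cdot))$ is finite. Define
\[
I[\pi](s,s')=\int_{s'}^s\big[\partial\pi(r,r)-\partial\pi(r,s')\big]\,dr .
\]
The operator $I$ is linear, vanishes on functions of one variable, and satisfies
\begin{equation}\label{bound}
|I[\pi](s,s')|\leq\tfrac12\|\pi\|_*(s-s')^2.
\end{equation}
Let $\alpha(s')$ be $\int_0^{s'}\partial\pi(r,r)\,dr-\pi(s',s')$ minus its mean. Then
\begin{equation}\label{env}
I[\pi](s,s')=\pi(s,s)+\alpha(s)-\pi(s,s')-\alpha(s').
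\end{equation}
Thus $I[\pi]$ is the loss from misreporting once the subsidy $\alpha$ is added to $\pi$. In particular, $\iint I[\pi]=\int\pi(s,s)\,ds-\iint\pi$. We write $z\cdot y$ for the function $z(s)\cdot y(s')$.

\textit{Step 2: The bets each player needs.} Let $\Lambda=G(f,x)-E\bar u_1-E\bar u_2$. By Observation 1 and $G>M$, some $q$ satisfies $E(q-\bar u_1)^++E(-q-\bar u_2)^+<\Lambda$. We can thus choose smooth functions $\rho_i>0$ and a number $\lambda\in(0,1)$ with
\begin{equation}\label{ir}
\bar u_1-q+\lambda\rho_1>0,\qquad \bar u_2+q+\lambda\rho_2>0,\qquad\int\rho_1+\int\rho_2<\Lambda .
\end{equation}
Put
\[
R_i(s,s')=\frac{\rho_i(s)(s-s')^2}{\int_0^1(s-r)^2dr}.
\]
Then $I[-R_i]=R_i$, $\int R_i(s,s')\,ds'=\rho_i(s)$ and $R_i\geq(\min\rho_i)(s-s')^2$.

Let $V_i$ be the interim payoffs from $x$ under $f$ without payments; for example, $V_1(s,s')=\sum_au_1(a,s)\int x_a(s',t)\,dt$. By regularity, $-R_i-V_i$ is a finite sum of products of a smooth function of $s$ and a Lipschitz function of $s'$. Subtracting the means of the factors only changes it by functions of one variable. Hence there are smooth $z_i$ and Lipschitz $y_i$, with mean zero and values in a common $\R^k$, such that
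\[
I[V_i+z_i\cdot y_i]=R_i .
\]
Let $\Gamma_i=\int z_iy_i^\top$. Integrating these two equations and adding gives
\[
\tr(\Gamma_1+\Gamma_2)=\int\rho_1+\int\rho_2-\Lambda<0 .
\]

Let $w$ be a vector of $k$ orthonormal polynomials with mean zero, and add $\xi w$ to both $z_2$ and $y_2$. Then $\det\Gamma_2$ becomes a monic polynomial of degree $2k$ in $\xi$. Fix $\lambda'\in(\lambda,1)$. For small $\xi>0$, the matrix $\Gamma_2$ is invertible, the trace above is still negative and, by \eqref{bound},
\begin{equation}\label{two}
I[V_2+z_2\cdot y_2]\geq\lambda'R_2 .
\end{equation}
Fix also a polynomial $h$ with $\int h^2=1$ that is orthogonal to the constants and to all coordinates of $z_2$ and $y_2$.

\textit{Step 3: Matching the matrices.} The matrix $D=-\Gamma_1-\Gamma_2^\top$ has positive trace. Apply Lemma 1 to $kD$. Let $\Phi$ be the smooth convex function obtained by convolving $\max_{0\leq l\leq k}(z\cdot y^l-c^l)$ with a narrow mollifier. By \eqref{menu}, $\nabla\Phi(z^j)=y^j$ for $j=0,\dots,k$.

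Choose a smooth path $Z:[0,\infty)\to\R^k$ that vanishes on $[1,\infty)$, stays in the convex hull of $z^0,\dots,z^k$, and spends time almost $1/k$ at each of $z^1,\dots,z^k$. Then $\int_0^1Z\,\nabla\Phi(Z)^\top$ is as close to $D$ as we wish. Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, with slope $-1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. For $\theta<1/3$, set
\[
\zeta(s)=\theta^{-1/2}Z(s/\theta),\quad\psi(s)=\theta^{-1/2}\nabla\Phi(Z(s/\theta)),\quad\beta(s)=\theta^{-1/3}\chi(s/\theta).
\]
Let $\tilde z,\tilde y,\tilde\beta$ be $z_1+\zeta$, $y_1+\psi$ and $\beta$ minus their means. As $\theta\to0$,
\begin{equation}\label{mom}
\int\tilde z\tilde y^\top\to\Gamma_1+\int_0^1Z\,\nabla\Phi(Z)^\top,\qquad
\int\tilde\beta\tilde z,\ \int\tilde\beta\tilde y,\ \int\tilde\beta^2=O(\theta^{1/6}).
\end{equation}
So $\int\tilde z\tilde y^\top$ can be made arbitrarily close to $-\Gamma_2^\top$.

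Put $b_1=\tilde z\cdot\tilde y+\tilde\beta\cdot\tilde\beta$. We claim that, for small $\theta$,
\begin{equation}\label{oneineq}
I[V_1+b_1]=R_1+I[\zeta\cdot\psi]+I[\beta\cdot\beta]+I[z_1\cdot\psi]+I[\zeta\cdot y_1]\geq R_1 .
\end{equation}
With $v=Z(s/\theta)$ and $v'=Z(s'/\theta)$, convexity gives
\[
I[\zeta\cdot\psi]=\theta^{-1}\big[\Phi(v)-\Phi(v')-\nabla\Phi(v')\cdot(v-v')\big]\geq0.
\]
Also $I[\beta\cdot\beta]=\frac12(\beta(s)-\beta(s'))^2$. The last two terms of the sum in \eqref{oneineq} vanish if $s,s'\geq\theta$. Otherwise, let $m=\min\{1,|s-s'|/\theta\}$. The choice of $\chi$ then gives $I[\beta\cdot\beta]\geq\frac12\theta^{-2/3}m^2$. Between $s$ and $s'$, the functions $z_1,y_1$ have variation $O(m)$, and $\zeta,\psi$ have variation $O(\theta^{-1/2}m)$, with constants independent of $\theta$. Since $I[z\cdot y]=\int_{s'}^s z'(r)\cdot(y(r)-y(s'))\,dr$, the last two terms are $O(\theta^{-1/2}m^2)$. For small $\theta$ they are dominated by $I[\beta\cdot\beta]$, which proves the claim.

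\textit{Step 4: One balanced bet.} Define
\begin{align*}
f'(s,t)&=1+\varepsilon\big[\tilde z(s)\cdot z_2(t)+\tilde\beta(s)h(t)\big],\\
b(s,t)&=\varepsilon^{-1}\big[\tilde y(s)^\top(\Gamma_2^\top)^{-1}y_2(t)+\tilde\beta(s)h(t)\big].
\end{align*}
The function $f'$ is smooth, has uniform marginals and tends to $1$ in $C^\infty$ as $\varepsilon\to0$. Let player 2 pay $b$ to player 1. By the orthogonality relations, player 1's interim payoff from this bet under $f'$ is exactly $b_1$. Player 2's is
\begin{align*}
b_2(t,t')={}&-\Big[z_2(t)^\top\!\int\tilde z\tilde y^\top+h(t)\int\tilde\beta\tilde y^\top\Big](\Gamma_2^\top)^{-1}y_2(t')\\
&-\Big[z_2(t)\cdot\!\int\tilde\beta\tilde z+h(t)\int\tilde\beta^2\Big]h(t').
\end{align*}
Neither $b_1$ nor $b_2$ depends on $\varepsilon$, and both integrate to zero over the report. The functions $z_2,y_2,h$ were fixed before Step 3. By \eqref{mom}, we can therefore make $\|b_2-z_2\cdot y_2\|_*$ as small as we wish. Take $\lambda''\in(\lambda,\lambda')$. By \eqref{bound}, \eqref{two} and \eqref{oneineq}, we can fix $\Phi$, $Z$ and then $\theta$ so that
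\[
I[V_i+b_i]\geq\lambda''R_i\qquad(i=1,2).
\]

\textit{Step 5: Exact incentives.} For a $C^1$ prior $g$ near $f'$, let $\pi_i$ be the interim payoffs under $g$ from the rule $x$ and the bet $b$. The rule is regular and $b$ is Lipschitz. Hence $\pi_i-V_i-b_i$, its derivative in the true type, and its seminorm $\|\cdot\|_*$ are all bounded by
\[
L\|g-1\|_{C^1}+L_\varepsilon\|g-f'\|_{C^1},
\]
where $L$ does not depend on $\varepsilon$. Take $\varepsilon$ small, and then $g$ close to $f'$, so that this bound tends to zero. By \eqref{bound}, we then have $I[\pi_i]\geq\lambda R_i$.

Let $\alpha_i$ be the subsidy associated with $\pi_i$ in Step 1. It has Lebesgue mean zero and is bounded uniformly over these $\varepsilon$ and $g$. As in d'Aspremont and G\'erard-Varet (1979), let each player finance the other's subsidy:
\[
p(s,t)=q-b(s,t)-\alpha_1(s)+\alpha_2(t).
\]
A player's report does not affect the other's subsidy. By \eqref{env}, her loss from misreporting is thus $I[\pi_i]\geq0$, so the mechanism is incentive compatible. Averaging \eqref{env} over the report gives
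\begin{align*}
U_1(s)&=\int I[\pi_1](s,s')\,ds'+\int\pi_1(s,s')\,ds'-q-\int\alpha_2(t)g(t|s)\,dt\\
&\geq\lambda\rho_1(s)+\bar u_1(s)-q-o(1),
\end{align*}
uniformly in $s$. In the same way, $U_2\geq\lambda\rho_2+\bar u_2+q-o(1)$. By \eqref{ir}, the mechanism is individually rational for all small $\varepsilon$ and all $g$ sufficiently $C^1$-close to the corresponding $f'$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chen, Y.-C. and S. Xiong (2013). Genericity and robustness of full surplus extraction. \textit{Econometrica} 81, 825--847.

Cr\'emer, J. and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \textit{Econometrica} 56, 1247--1257.

d'Aspremont, C., J. Cr\'emer and L.-A. G\'erard-Varet (1990). Incentives and the existence of Pareto-optimal revelation mechanisms. \textit{Journal of Economic Theory} 51, 233--254.

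d'Aspremont, C. and L.-A. G\'erard-Varet (1979). Incentives and incomplete information. \textit{Journal of Public Economics} 11, 25--45.

Dutta, B. and A. Sen (1991). A necessary and sufficient condition for two-person Nash implementation. \textit{Review of Economic Studies} 58, 121--128.

Forges, F. (1990). Correlated equilibrium in two-person zero-sum games. \textit{Econometrica} 58, 515.

Gresik, T. (1991). Efficient bilateral trade with statistically dependent beliefs. \textit{Journal of Economic Theory} 53, 199--205.

Kattwinkel, D., A. Niemeyer, J. Preusser and A. Winter (2022). Mechanisms without transfers for fully biased agents. Revised in 2026 as ``Eliciting information from opposing factions''. arXiv:2205.10910.

Kosenok, G. and S. Severinov (2008). Individually rational, budget-balanced mechanisms and allocation of surplus. \textit{Journal of Economic Theory} 140, 126--161.

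Matsushima, H. (2007). Mechanism design with side payments: Individual rationality and iterative dominance. \textit{Journal of Economic Theory} 133, 1--30.

McAfee, R. P. and P. Reny (1992). Correlated information and mechanism design. \textit{Econometrica} 60, 395--421.

Milgrom, P. and R. Weber (1985). Distributional strategies for games with incomplete information. \textit{Mathematics of Operations Research} 10, 619--632.

Moore, J. and R. Repullo (1990). Nash implementation: A full characterization. \textit{Econometrica} 58, 1083--1099.

Myerson, R. and M. Satterthwaite (1983). Efficient mechanisms for bilateral trading. \textit{Journal of Economic Theory} 29, 265--281.

Segal, I. and M. Whinston (2011). A simple status quo that ensures participation (with application to efficient bargaining). \textit{Theoretical Economics} 6, 109--125.

Shapley, L. and M. Shubik (1971). The assignment game I: The core. \textit{International Journal of Game Theory} 1, 111--130.

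van Damme, E. and X. Lang (2024). Two-person bargaining when the disagreement point is private information. arXiv:2211.06830, first posted in 2022.

\endgroup
\end{document}
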